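\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assum}[thm]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HY}{\mathcal{H}_{\mathcal{Y}}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\title{Minimax Doubly-Robust Estimation of\\ Counterfactual Policy Mean Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choosing between policies often requires the whole distribution of their outcomes. The counterfactual policy mean embedding (CPME) encodes this distribution in a reproducing kernel Hilbert space (RKHS). For a well-specified outcome model, its doubly robust estimator is known to have error $n^{-1/2}$ plus a product of two nuisance errors. We determine the optimal second term, up to logarithmic factors, for every source exponent, eigenvalue decay and embedding exponent, and for every size and smoothness of the propensity error. It can be polynomially smaller than the product of the optimal nuisance rates. One estimator attains it for every bounded kernel without knowing any of these quantities. It fits the outcome embedding by a single pass of averaged stochastic gradient descent, with a kernel built from leverage scores. A matching lower bound locates the threshold for root-$n$ estimation. We also obtain efficiency, tests and sampling guarantees for outcome models far outside the RKHS.
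\end{abstract}

\section{Introduction}

A new treatment rule or recommender usually has to be assessed before deployment, from data logged under another policy. Off-policy evaluation traditionally targets the mean outcome \cite{dudik}. Kernel embeddings of counterfactual distributions \cite{muandet} retain the entire outcome law, and they apply to structured outcomes such as images or graphs.

Zenati, Bozkurt and Gretton \cite{zenati} introduced such an embedding $\chi(\pi)$ for a target policy $\pi$. They derived its efficient influence function using the theory of \cite{luedtke}. Their main result \cite[Theorem 6]{zenati} bounds the error of the associated doubly robust estimator, in probability, by
\begin{equation}\label{eq:old}
n^{-1/2}+r_{\pi_0}(n)\,n^{-\frac{c-1}{2(c+1/b)}}.
\end{equation}
Here $r_{\pi_0}(n)$ is the propensity error, $b$ is the eigenvalue decay, and $c\in(1,3]$ is the source exponent of the conditional mean embedding. The bound is parametric only if the propensity is learned at a polynomial rate. It does not cover the misspecified case $c<1$, and it comes with no lower bound.

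More is known for scalar outcomes. When the regression lies in the RKHS, kernel balancing reaches the root-$n$ rate without a propensity model \cite{kallus,hmz,mou}, and augmented balancing does so over a known Donsker class \cite{hw}. For $c<1$, kernel mean matching has rate $n^{-c/2}$ \cite{yu}, and kernel estimates of the weights give inference under product conditions \cite{singh}. The product bound is optimal when only the nuisance errors are known \cite{bkw,jin}, but structure can improve it \cite{bonvini}. For H\"older nuisances in dimension $d$, higher-order and double cross-fit methods require only that the \emph{sum} of the two smoothness indices exceed $d/2$ \cite{robins08,robins09,liu,newey,mcclean}. Under approximate sparsity, the condition bears on the \emph{larger} of two indices \cite{bradic}. Recent balancing methods for black-box learners reduce the remainder to approximation errors plus a squared stochastic error \cite{gu1,gu2}. To our knowledge, none of these works gives the optimal rate under kernel source and capacity conditions. In that model the function classes depend on the unknown design, and the eigenfunctions can concentrate on rarely observed contexts.

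Our contributions are the following. i) We construct a doubly robust estimator with risk $\mathcal O(n^{-1/2}+\Delta_n\log^4n)$, where $\Delta_n$ is given in \eqref{eq:rate}. It covers every $c>0$ and adapts to all parameters of the model. ii) We prove a lower bound of order $n^{-1/2}+\Delta_n\log^{-5/2}n$ for all parameter values. iii) We deduce the threshold for root-$n$ estimation, which combines a sum condition with a maximum condition. Under the hypotheses of \eqref{eq:old} the product term disappears, as the scalar results suggest; the main novelty is the range $c<1$. iv) We give conditions for efficiency and apply the results to testing and sampling.

Section~\ref{sec:setting} sets up the model. Sections~\ref{sec:upper} and~\ref{sec:lower} contain the upper and lower bounds, Section~\ref{sec:app} the applications, and Section~\ref{sec:disc} a discussion. Proofs are in the appendix.

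\section{Counterfactual policy mean embeddings}\label{sec:setting}

\subsection{Setting and identification}

We observe $n$ independent copies of $(X,A,Y)\sim P_0$. The context $X$ has law $P_X$, and the action $A$ is drawn from an unknown logging policy $\pi_0(\cdot\mid X)$. Let $\rho$ be the law of $Z=(A,X)$, and let $\nu(\pi)$ be the law of the outcome under a known target policy $\pi$.

The importance weight is $w=d\pi/d\pi_0$. We are given a \emph{pilot} $\hat w$, for example $\pi/\hat\pi_0$, and we write $u=w-\hat w$ for its error. The pilot is treated as fixed. If it is trained on separate data, our statements hold conditionally on those data. The choice $\hat w=0$ is allowed. Fix a constant $B\ge3$.

\begin{assum}[Selection on observables]\label{as:id}
i) $Y=Y(A)$; ii) $Y(a)\perp A\mid X$ for all $a$; iii) $w$ exists, and $w$ and $\hat w$ take values in $[0,B]$.
\end{assum}

\begin{assum}[RKHS regularity]\label{as:rkhs}
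The spaces $\mathcal A,\mathcal X,\mathcal Y$ are Polish. The kernels $k$ on $\mathcal A\times\mathcal X$ and $k_{\mathcal Y}$ on $\mathcal Y$ are continuous and bounded by one, and $k_{\mathcal Y}$ is characteristic.
\end{assum}

The bounds on the weights follow from the bounded target density and the positivity of $\pi_0$ and $\hat\pi_0$ used in the proofs of \cite{zenati}. Write $\mathcal H,\HY$ for the two RKHSs and $\phi,\phi_{\mathcal Y}$ for their feature maps. Let $\mu(z)=\E[\phi_{\mathcal Y}(Y)\mid Z=z]$. By \cite[Proposition 2 and Lemma 4.1]{zenati}, the CPME and its efficient influence function are
\begin{align*}
\chi(\pi)&=\int\phi_{\mathcal Y}\,d\nu(\pi)=\int w\mu\,d\rho,\\
\psi^\pi(y,a,x)&=w(a,x)\{\phi_{\mathcal Y}(y)-\mu(a,x)\}+\int\mu(a',x)\,\pi(da'\mid x)-\chi(\pi).
\end{align*}

\subsection{Spectral and source conditions}

Let $\sigma_1\ge\sigma_2\ge\dots$ be the positive eigenvalues of $\Sigma=\E[\phi(Z)\otimes\phi(Z)]$, with orthonormal eigenvectors $v_l\in\mathcal H$. The functions $e_l=\sigma_l^{-1/2}v_l$ are orthonormal in $L^2(\rho)$. A square-integrable $g$ with values in $\mathbb R$ or $\HY$ expands as $g=g^\perp+\sum_lg_le_l$, where $g_l=\int ge_l\,d\rho$. Let $\|g\|_{[0]}$ be its $L^2(\rho)$ norm. For $\beta>0$, set
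\[
\|g\|_{[\beta]}^2=\sum_l\sigma_l^{-\beta}\|g_l\|^2\quad\text{if }g^\perp=0,\qquad \|g\|_{[\beta]}=\infty\quad\text{otherwise}.
\]

\begin{assum}[Spectral and source conditions]\label{as:src}
Let $b\ge1$, $p=1/b$, $\alpha\in[p,1]$, $c>0$, $\gamma\ge0$ and $r\in(0,1]$. Assume
\[
\text{i) }\sigma_l\le Bl^{-b};\quad
\text{ii) }\sum_l\sigma_l^\alpha e_l^2\le B\ \ \rho\text{-a.e.};\quad
\text{iii) }\|\mu\|_{[c]}\le B;\quad
\text{iv) }\|u\|_{[\gamma]}\le Br.
\]
\end{assum}

Conditions i), ii) and iv) always hold with $b=\alpha=r=1$ and $\gamma=0$. Other values describe additional structure. Condition ii) is the embedding property of \cite{fs}. For $c>1$, condition iii) is the source condition of \cite{zenati}. With $\gamma=0$, condition iv) says that the pilot has $L^2$ error of order $r$. With $\hat w=0$ and $r=1$, it is a source condition on $w$. We denote by $\mathcal P$ the set of laws satisfying Assumptions~\ref{as:id}--\ref{as:src}.

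Our rate is
\begin{equation}\label{eq:rate}
\boxed{\ \Delta_n=r\,\lambda_*^{(c+\gamma)/2},\qquad
\lambda_*=\min\Big\{n^{-\frac1\alpha},\ n^{-\frac1{c+p}},\ (nr^2)^{-\frac1{\gamma+p}}\Big\}.\ }
\end{equation}
The first entry of the minimum is the scale down to which the empirical covariance concentrates, ignoring logarithms. Call the other two $\lambda_\mu$ and $\lambda_u$. They balance bias and variance in the estimation of $\mu$ and of $u$. For $nr^2\ge1$, the product of the two resulting $L^2$ rates is $r\lambda_\mu^{c/2}\lambda_u^{\gamma/2}$. Thus the product bound evaluates each nuisance at its own scale, whereas $\Delta_n$ evaluates both at the finest of three scales.

\section{A layered doubly robust estimator}\label{sec:upper}

We keep the doubly robust formula of \cite{zenati} and change the outcome regression. The sample space is divided into layers, and each layer is fitted at the finest resolution that the data support there. Take $n=3m$, dropping at most two observations, and set $L=\lceil\log m\rceil$.

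Let $\hat\Sigma$ be the empirical version of $\Sigma$ on a fold of size $m$, with eigenvalues $\hat\sigma_1\ge\hat\sigma_2\ge\dots$. For integers $i\ge0$ and for $s\in\{1/L,2/L,\dots,1\}$, define
\begin{align*}
\xi_i(z)&=m^{-1/2}(\hat\Sigma+\hat\lambda_i)^{-1/2}\phi(z),&
\hat\lambda_i&=2^{-i}\sum_{l>2^i}\hat\sigma_l+e^{-2^i},\\
\zeta_s(z)&=L^{-1/2}(\hat\Sigma+\tau_s)^{(s-1)/2}\phi(z),&
\tau_s&=(L^3/m)^{1/s}.
\end{align*}
The number $\|\xi_i(z)\|^2$ is a ridge leverage score, with the tail-sum regularization of \cite{cmm}. Write $[v]=v/\max(1,\|v\|)$ and $\omega_i=m2^{-i}(1+i)^{-2}$, and set
\[
G(z,z')=\sum_{i:\,2^i\le m}\omega_i\big\langle[\xi_i(z)],[\xi_i(z')]\big\rangle,\qquad
H(z,z')=\frac1L\sum_s\big\langle[\zeta_s(z)],[\zeta_s(z')]\big\rangle.
\]
Let $J(z)$ be the least integer $j\ge0$ with $G(z,z)\le2^j$. The \emph{layers} are the sets $S_j=\{J=j\}$. For a step size $\eta\in(0,1]$, the layered kernel is
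\begin{equation}\label{eq:K}
K(z,z')=\frac\eta3\,\one\{J(z)=J(z')\}\Big(k(z,z')+H(z,z')+2^{-J(z)}G(z,z')\Big).
\end{equation}
It is positive semidefinite, and $K(z,z)\le\eta$. It can be evaluated from one eigendecomposition of the Gram matrix of the fold. Finally, for an $\HY$-valued function $g$, let
\[
\Psi(g)(y,a,x)=\hat w(a,x)\{\phi_{\mathcal Y}(y)-g(a,x)\}+\int g(a',x)\,\pi(da'\mid x).
\]

\begin{algorithm}[H]
\caption{Layered doubly robust estimator}\label{alg}
\begin{algorithmic}[1]
\Require Three folds of size $m$, kernels $k,k_{\mathcal Y}$, pilot $\hat w$, step size $\eta$
\State Build the kernel $K$ in \eqref{eq:K} from fold 1.
\State On fold 2, start at $\mu_0=0$ and iterate $\mu_t=\mu_{t-1}+K(\cdot,Z_t)\{\phi_{\mathcal Y}(Y_t)-\mu_{t-1}(Z_t)\}$.
\State Set $\bar\mu=m^{-1}\sum_{t=0}^{m-1}\mu_t$ and average $\Psi(\bar\mu)$ over fold 3.
\State \Return the mean $\hat\chi(\pi)$ of this average over the three cyclic orders of the folds.
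\end{algorithmic}
\end{algorithm}

Below, the positive constants $C,\kappa,n_0$ depend only on $(B,b,\alpha,c,\gamma)$. In particular they do not depend on $r$, $\eta$ or the kernels. We write $P_n$ for the sample mean.

\begin{thm}[Rate of the layered estimator]\label{thm:upper}
Suppose Assumptions~\ref{as:id}--\ref{as:src} hold and $n\ge n_0$. With $\eta=1$,
\begin{equation}\label{eq:upper}
\E\|\hat\chi(\pi)-\chi(\pi)\|_{\HY}\le C\big(n^{-1/2}+\Delta_n\log^4n\big).
\end{equation}
More precisely, let $\bar r=n^{-1}+r\one\{\gamma=0\}$. For every $\eta\in(0,1]$,
\begin{equation}\label{eq:linear}
\E\|\hat\chi(\pi)-\chi(\pi)-P_n\psi^\pi\|_{\HY}
\le C\Big(\frac{\Delta_n\log^4n}{\eta}+\frac{\sqrt\eta+\bar r^\kappa/\eta}{\sqrt n}\Big).
\end{equation}
\end{thm}

The proof is in Appendices~\ref{app:sgd} and~\ref{app:kernel}. Each gradient step uses a fresh observation, so the mean of $\bar\mu$ is an exact polynomial in the \emph{population} integral operator of $K$, applied to $\mu$. This cancels bias in the manner of higher-order influence functions \cite{robins08,liu}. What remains is a sum over layers of products of two approximation errors. On a layer with small $j$, these errors are small because the resolution is fine. On a layer with large $j$, they are small because the layer has little mass.

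The definition of $\lambda_*$ gives
\begin{equation}\label{eq:three}
n\lambda_*^\alpha\le1,\qquad n\lambda_*^{c+p}\le1,\qquad nr^2\lambda_*^{\gamma+p}\le1,
\end{equation}
with equality in at least one place. If $c>p$, then $n\Delta_n^2\le\lambda_*^{c-p}\le n^{-(c-p)}$. Hence the risk is $\mathcal O(n^{-1/2})$ whenever $c>1/b$, even for an inconsistent pilot. This includes every case covered by \eqref{eq:old}. Table~\ref{tab} gives further examples.

\begin{table}[ht]
\centering
\caption{Exponents $x$ of the error $n^{-x}$, ignoring logarithms.}\label{tab}
\begin{tabular}{lccc}
\toprule
$(b,\alpha,c,\gamma,r)$&Bound \eqref{eq:old}&Product $r\lambda_\mu^{c/2}\lambda_u^{\gamma/2}$&Theorems~\ref{thm:upper} and~\ref{thm:lower}\\
\midrule
$(1,\,1,\,2,\,0,\,1)$&$1/6$&$1/3$&$1/2$\\
$(4,\,1,\,1/3,\,0,\,1)$&not covered&$2/7$&$1/2$\\
$(2,\,3/5,\,1/3,\,1/3,\,1)$&not covered&$2/5$&$1/2$\\
$(4,\,1,\,1/5,\,0,\,n^{-1/10})$&not covered&$29/90$&$21/50$\\
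\bottomrule
\end{tabular}
\end{table}

The next statement follows directly from \eqref{eq:linear} and the central limit theorem in separable Hilbert spaces.

\begin{cor}[Efficiency]\label{cor:eff}
Fix $P_0$, and let Assumptions~\ref{as:id}--\ref{as:src} hold with only $\hat w$ and $r$ depending on $n$. Suppose that $\Delta_n=\mathcal O(n^{-1/2}\log^{-5}n)$, and that either $\gamma>0$ or $r=\mathcal O(1/\log n)$. With $\eta=1/\log\log n$,
\[
\hat\chi(\pi)-\chi(\pi)=P_n\psi^\pi+o_P(n^{-1/2}).
\]
Thus $\sqrt n\{\hat\chi(\pi)-\chi(\pi)\}$ converges in law to a centered Gaussian element with covariance $\E[\psi^\pi\otimes\psi^\pi]$.
\end{cor}

\section{A minimax lower bound}\label{sec:lower}

We now show that Assumptions~\ref{as:id}--\ref{as:src} allow no improvement of \eqref{eq:upper} beyond its logarithm. This holds even for estimators that know all the parameters.

\begin{thm}[Minimax lower bound]\label{thm:lower}
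There are spaces and kernels satisfying Assumption~\ref{as:rkhs}, a target policy and a pilot, none depending on $n$ or on the parameters, with the following property. For all admissible $(B,b,\alpha,c,\gamma)$, all $n\ge n_0$ and all $r\in(0,1]$,
\[
\inf_{\tilde\chi}\ \sup_{P_0\in\mathcal P}\E\|\tilde\chi-\chi(\pi)\|_{\HY}\ \ge\ C^{-1}\big(n^{-1/2}+\Delta_n\log^{-5/2}n\big).
\]
\end{thm}

The proof, in Appendix~\ref{app:lower}, uses the correlated sign perturbations of \cite{robins09} and moment matching on rare contexts, as in \cite{wu,zeng}. We choose the number, masses and kernel values of these contexts so that the four conditions of Assumption~\ref{as:src} hold together.

\begin{cor}[Threshold for root-$n$ estimation]\label{cor:thr}
Let $r=n^{-\varrho}$ with $0\le\varrho<1/2$. Algorithm~\ref{alg} with $\eta=1$ has risk $\mathcal O(n^{-1/2})$ on $\mathcal P$ if
\[
c>1/b\qquad\text{or}\qquad c+\gamma>(1-2\varrho)\min\{\alpha,\ c+1/b\}.
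\]
If both inequalities are strictly reversed, then no estimator has this risk in the setting of Theorem~\ref{thm:lower}.
\end{cor}

Indeed, \eqref{eq:rate} gives
\[
\log_n(n\Delta_n^2)=\min\Big\{1-2\varrho-\frac{c+\gamma}{\min(\alpha,c+p)},\ (1-2\varrho)\frac{p-c}{\gamma+p}\Big\},
\]
which is negative in the first case and positive in the second. For $r=1$ the condition becomes
\[
\max(c,\gamma)>1/b\qquad\text{or}\qquad c+\gamma>\alpha.
\]
The first alternative is a kernel analogue of the condition in \cite{bradic}. For Sobolev kernels, with $\alpha$ close to $1/b$, the second corresponds to the threshold $d/2$ of \cite{robins09}.

For comparison, consider a product of approximation errors plus a squared stochastic error, the form obtained in \cite{gu2}. For a spectral class of dimension $N$ and $r=1$, it reads $N^{-b(c+\gamma)/2}+N/n$. This is parametric only when $c+\gamma\ge2/b$, which fails in the second and third rows of Table~\ref{tab}.

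\section{Testing and sampling}\label{sec:app}

\subsection{Testing}

Corollary~\ref{cor:eff} yields a test of $H_0:\nu(\pi)=\nu(\pi')$ without the product condition of \cite[Theorem 7]{zenati}. We combine the cross statistic of \cite{kim} with the group $t$-test of \cite{im}. Fix $Q\ge2$ and split the data into $Q+1$ equal groups. Let $\hat d_q$ be $\hat\chi(\pi)-\hat\chi(\pi')$ computed on group $q=0,\dots,Q$. Let $T_n$ be the one-sample $t$-statistic of the numbers $\langle\hat d_0,\hat d_q\rangle$, $1\le q\le Q$.

\begin{prop}[Level and consistency]\label{prop:test}
Suppose Corollary~\ref{cor:eff} applies to both policies and $\E\|\psi^\pi-\psi^{\pi'}\|^2>0$. Under $H_0$, $T_n$ converges in law to Student's distribution with $Q-1$ degrees of freedom. Otherwise $T_n\to+\infty$ in probability.
\end{prop}

\subsection{Sampling}

Let $\tilde y_t$ maximize $\hat\chi(\pi)(y)-t^{-1}\sum_{s<t}k_{\mathcal Y}(\tilde y_s,y)-k_{\mathcal Y}(y,y)/(2t)$, and assume that the maxima are attained. When $k_{\mathcal Y}$ has constant diagonal, this is kernel herding \cite{chen} as used in \cite{zenati}.

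\begin{prop}[Accuracy of herded samples]\label{prop:herd}
The empirical law $\tilde P_M$ of $\tilde y_1,\dots,\tilde y_M$ has maximum mean discrepancy
\[
\mathrm{MMD}(\tilde P_M,\nu(\pi))\le2\|\hat\chi(\pi)-\chi(\pi)\|_{\HY}+M^{-1/2}.
\]
Under the conditions of \eqref{eq:upper}, this is $\mathcal O_P(n^{-1/2}+\Delta_n\log^4n+M^{-1/2})$.
\end{prop}

Both propositions are proved in Appendix~\ref{app:app}.

\section{Discussion}\label{sec:disc}

We have found the minimax exponent for the CPME under kernel source and capacity conditions, together with an adaptive estimator that attains it. The two bounds differ by a power of $\log n$, so equality in Corollary~\ref{cor:thr} is left open. The upper bound holds for every bounded kernel, while the lower bound uses one fixed kernel; particular kernels and designs can permit faster rates. We have not treated unbounded weights or studied the estimator numerically.

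\appendix
\section*{Appendix}

\begin{itemize}
\item[--] Appendix~\ref{app:not} collects notation.
\item[--] Appendix~\ref{app:sgd} analyzes the gradient pass for a fixed kernel.
\item[--] Appendix~\ref{app:kernel} analyzes the layered kernel and proves Theorem~\ref{thm:upper}.
\item[--] Appendix~\ref{app:lower} proves Theorem~\ref{thm:lower}.
\item[--] Appendix~\ref{app:app} proves the results on testing and sampling.
\end{itemize}

\section{Notations}\label{app:not}

\begin{itemize}
\item[--] $C$ may change from line to line, $n\ge n_0$ throughout, and $\chi=\chi(\pi)$.
\item[--] $\|\cdot\|_\rho$ and $\langle\cdot,\cdot\rangle_\rho$ refer to $L^2(\rho)$, for scalar or $\HY$-valued functions. Scalar operators act on the latter coordinatewise.
\item[--] $\epsilon=\phi_{\mathcal Y}(Y)-\mu(Z)$. We have $\E[\epsilon\mid Z]=0$, $\E[\|\epsilon\|^2\mid Z]\le1$, $\|\mu(z)\|\le1$ and $|u|\le B$.
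\item[--] $\|\cdot\|_K$ is the norm of the scalar or $\HY$-valued RKHS of $K$. If $\Phi$ is a feature map of $K$ and $V$ is Hilbert--Schmidt, then $\|V\Phi(\cdot)\|_K^2\le\tr(VV^*)$.
\item[--] $Tg=\int K(\cdot,z)g(z)\,\rho(dz)$. Since $K(z,z)\le1$, we have $0\preceq T\preceq I$.
\end{itemize}

\section{Details and Analysis of the Gradient Pass}\label{app:sgd}

In this appendix we condition on fold 1. We use only that $K(z,z)\le\eta\le1$ and that $K$ vanishes between different layers. The latter implies that $T$ commutes with multiplication by $\one_{S_j}$. Define the seminorms
\begin{equation}\label{eq:D}
D_j(g)^2=\big\langle g\one_{S_j},(I+mT)^{-1}g\one_{S_j}\big\rangle_\rho
=\min_h\Big\{\|g\one_{S_j}-h\|_\rho^2+\frac{\|h\|_K^2}m\Big\},
\end{equation}
and let $D(g)^2=\sum_jD_j(g)^2$. The second equality is the usual ridge identity, with minimizer $h=mT(I+mT)^{-1}(g\one_{S_j})$.

The decompositions below follow the standard analysis of averaged stochastic gradient descent \cite{pj,db}. The first estimate uses the energy inequality for least mean squares \cite{hsk}.

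\subsection{Bounding the iterates}

By linearity, $\mu_t=g_t+N_t$. Here $g_t$ and $N_t$ start at zero and follow the recursion of Algorithm~\ref{alg} with responses $\mu(Z_t)$ and $\epsilon_t$, respectively.

\begin{lemma}[Signal and noise]\label{lem:iter}
For every layer $j$, every $t$ and every $z$,
\[
\frac1m\sum_{s=0}^{m-1}\E\|(\mu-g_s)\one_{S_j}\|_\rho^2\le4D_j(\mu)^2,\qquad
\E\|(\mu-\mu_t)(z)\|^2\le\E\|(\mu-g_t)(z)\|^2+\eta.
\]
\end{lemma}

\begin{proof}
Let $h$ attain the minimum in \eqref{eq:D} for $g=\mu$. Put $e=\mu\one_{S_j}-h$ and $d_s=g_s\one_{S_j}-h$. Since $K$ vanishes between layers, $d_s=d_{s-1}+K(\cdot,Z_s)(e-d_{s-1})(Z_s)$. Expanding the square and using $K(Z_s,Z_s)\le1$ gives
\[
\|d_s\|_K^2\le\|d_{s-1}\|_K^2+\|e(Z_s)\|^2-\|d_{s-1}(Z_s)\|^2.
\]
Sum over $s\le m$ and take expectations. As $d_0=-h$ and $Z_s$ is independent of $d_{s-1}$,
\[
\frac1m\sum_{s=0}^{m-1}\E\|d_s\|_\rho^2\le\|e\|_\rho^2+\frac{\|h\|_K^2}m=D_j(\mu)^2.
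\]
The first claim follows from $(\mu-g_s)\one_{S_j}=e-d_s$.

For the second, define scalar functions backwards by $f_t=K(\cdot,z)$ and $f_{s-1}=f_s-f_s(Z_s)K(\cdot,Z_s)$. Unrolling the recursion gives $N_t(z)=\sum_{s\le t}f_s(Z_s)\epsilon_s$. Moreover $\|f_{s-1}\|_K^2\le\|f_s\|_K^2-f_s(Z_s)^2$, so $\sum_sf_s(Z_s)^2\le K(z,z)\le\eta$. Given $Z_1,\dots,Z_t$, the functions $f_s$ and $g_t$ are fixed, and the $\epsilon_s$ are independent and centered. Hence $N_t(z)$ is conditionally centered with second moment at most $\eta$.
\end{proof}

\subsection{Bounding the remainder term}

Let $P^{(2)}$ and $P^{(3)}$ be the empirical means over folds 2 and 3.

\begin{prop}[Layerwise remainder]\label{prop:rem}
We have $P^{(3)}\Psi(\bar\mu)-\chi=P^{(3)}\{\Psi(\mu)-\chi\}+P^{(2)}(u\epsilon)+R$, where
\[
\E\|R\|\le5\sum_jD_j(\mu)D_j(u)+\frac C{\sqrt m}\big\{D(\mu)+D(u)+\sqrt\eta\big\}.
\]
\end{prop}

\begin{proof}
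For fixed $g$, a change of measure and Jensen's inequality give
\[
P_0\Psi(g)=\chi+\int u(g-\mu)\,d\rho,\qquad P_0\|\Psi(g)-\Psi(\mu)\|^2\le4B^2\|g-\mu\|_\rho^2.
\]
Set $R_0=(P^{(3)}-P_0)\{\Psi(\bar\mu)-\Psi(\mu)\}$. Then
\[
P^{(3)}\Psi(\bar\mu)-\chi=P^{(3)}\{\Psi(\mu)-\chi\}+R_0+\int u(\bar\mu-\mu)\,d\rho.
\]
Independence of the folds, convexity and Lemma~\ref{lem:iter} yield $\E\|R_0\|^2\le4B^2\{4D(\mu)^2+\eta\}/m$.

To expand the integral, let $\Xi_t=K(\cdot,Z_t)\{\phi_{\mathcal Y}(Y_t)-\mu_{t-1}(Z_t)\}-T(\mu-\mu_{t-1})$. Then $\mu_t-\mu=(I-T)(\mu_{t-1}-\mu)+\Xi_t$. With $q_s(x)=\sum_{0\le i<s}(1-x)^i$, we obtain
\[
\bar\mu-\mu=-\frac1mq_m(T)\mu+\frac1m\sum_{t=1}^mq_{m-t}(T)\Xi_t.
\]
For $x\in[0,1]$ and $0\le s\le m$, we have $q_s(x)\le m$, and so
\begin{equation}\label{eq:q}
0\le xq_s(x)=1-(1-x)^s\le1,\qquad 0\le q_s(x)\le\frac{2m}{1+mx}.
\end{equation}
Put $u_s=Tq_s(T)u=u-(I-T)^su$. By symmetry of $T$,
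\[
\int u(\bar\mu-\mu)\,d\rho=P^{(2)}(u\epsilon)+R_1+R_2+R_3,
\]
where
\begin{gather*}
R_1=-\frac1m\int u\,q_m(T)\mu\,d\rho,\qquad R_2=\frac1m\sum_{t=1}^m(u_{m-t}-u)(Z_t)\,\epsilon_t,\\
R_3=\frac1m\sum_{t=1}^m\Big\{u_{m-t}(Z_t)(\mu-\mu_{t-1})(Z_t)-\int u_{m-t}(\mu-\mu_{t-1})\,d\rho\Big\}.
\end{gather*}
Cauchy--Schwarz on each layer and \eqref{eq:q} give $\|R_1\|\le2\sum_jD_j(\mu)D_j(u)$. The terms of $R_2$ are independent and centered, so
\[
\E\|R_2\|^2\le\frac1{m^2}\sum_{s<m}\|(I-T)^su\|_\rho^2\le\frac{\langle u,q_m(T)u\rangle_\rho}{m^2}\le\frac{2D(u)^2}m.
\]
For $R_3$, note that $\|u_s\|_\rho\le\|u\|_\rho\le B$. Also, for $z\in S_j$, \eqref{eq:q} gives
\[
u_s(z)^2\le\|u_s\one_{S_j}\|_K^2=\big\langle u\one_{S_j},Tq_s(T)^2u\one_{S_j}\big\rangle_\rho\le2mD_j(u)^2.
\]
The terms of $R_3$ are martingale differences. Both parts of Lemma~\ref{lem:iter} therefore give
\[
\E\|R_3\|^2\le\frac1{m^2}\sum_{t=1}^m\int u_{m-t}^2\big(\E\|\mu-g_{t-1}\|^2+\eta\big)\,d\rho
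\le8\sum_jD_j(\mu)^2D_j(u)^2+\frac{\eta B^2}m.
\]
Add the four bounds and use $2+\sqrt8<5$.
\end{proof}

\section{Details and Analysis of the Layered Kernel}\label{app:kernel}

Expectations now include fold 1. Since $G(z,z)\le\sum_i\omega_i\le2m$, the layer index ranges over $0\le j\le CL$.

\subsection{Mass of the layers}

The next proof bounds a leverage score by exchangeability, as in \cite{fw}.

\begin{lemma}[Layer masses and ridge parameters]\label{lem:mass}
For all $i,j\ge0$, we have $\E\rho(S_j)\le20\cdot2^{-j}$ and $\E\hat\lambda_i\le C2^{-ib}$.
\end{lemma}

\begin{proof}
Draw $Z\sim\rho$ independently of fold 1. Let $\tilde\Sigma=\hat\Sigma+m^{-1}\phi(Z)\otimes\phi(Z)$, with eigenvalues $\tilde\sigma_l$, and let
\[
\tilde\lambda=2^{-i}\sum_{l>2^i+1}\tilde\sigma_l+e^{-2^i}.
\]
Interlacing gives $\tilde\sigma_{l+1}\le\hat\sigma_l$, so $\tilde\lambda\le\hat\lambda_i$. With $\ell=\|\xi_i(Z)\|^2$, the Sherman--Morrison formula gives
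\[
\frac{\min(1,\ell)}2\le\frac\ell{1+\ell}
=\frac{\langle\phi(Z),(\tilde\Sigma+\hat\lambda_i)^{-1}\phi(Z)\rangle}m
\le\frac{\langle\phi(Z),(\tilde\Sigma+\tilde\lambda)^{-1}\phi(Z)\rangle}m.
\]
Both $\tilde\Sigma$ and $\tilde\lambda$ are symmetric in the $m+1$ points. The last term thus has expectation
\[
\frac1{m+1}\,\E\sum_l\frac{\tilde\sigma_l}{\tilde\sigma_l+\tilde\lambda}\le\frac{(2^i+1)+2^i}{m+1}\le\frac{3\cdot2^i}m.
\]
Hence $\E G(Z,Z)\le6\sum_i(1+i)^{-2}\le10$. For $j\ge1$ we have $G(z,z)>2^{j-1}$ on $S_j$, so Markov's inequality proves the first claim. The case $j=0$ is trivial.

Let $\Pi$ project onto the span of the $v_l$ with $l\le2^i$. Ky Fan's principle gives $\sum_{l>2^i}\hat\sigma_l\le\tr\{\hat\Sigma(I-\Pi)\}$, whose expectation is $\sum_{l>2^i}\sigma_l$. This is at most $C2^{i(1-b)}$, by eigenvalue decay if $b>1$ and by $\tr\Sigma\le1$ if $b=1$. Finally, $e^{-2^i}\le C2^{-ib}$.
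\end{proof}

\subsection{Approximation on a layer}

We use the following concentration inequality \cite[Lemma 17]{fs}. Under Assumptions~\ref{as:rkhs} and~\ref{as:src} ii), for $\tau>0$ and $t\ge1$, with probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:fs}
\big\|(\Sigma+\tau)^{-1/2}(\hat\Sigma-\Sigma)(\Sigma+\tau)^{-1/2}\big\|\le\tfrac43x+\sqrt{2x},
\end{equation}
where
\[
x=\frac{Bt}{m\tau^\alpha}\log\Big(2e\,\tr\{\Sigma(\Sigma+\tau)^{-1}\}\,\frac{\sigma_1+\tau}{\sigma_1}\Big).
\]
Set $\Theta_j(0)=1$ and, for $0<\sigma\le1$,
\[
\Theta_j(\sigma)=\min\Big\{1,\ \frac1{m\sigma},\ \frac{L^3}{m\sigma^\alpha},\ \frac{2^j\log^2(e/\sigma)}{m\sigma^p}\Big\}.
\]

\begin{lemma}[Approximation error]\label{lem:approx}
For every fixed square-integrable $g$ with values in $\mathbb R$ or $\HY$,
\[
\E D_j(g)^2\le\frac C\eta\Big\{\|g^\perp\|_\rho^2+\sum_l\Theta_j(\sigma_l)\|g_l\|^2\Big\}.
\]
\end{lemma}

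\begin{proof}
Assign each $l$ to the first entry that attains the minimum in $\Theta_j(\sigma_l)$, and assign $g^\perp$ to entry 1. This splits $g$ into four deterministic parts, of which the last three are finite sums. Since $D_j$ is a seminorm, we may treat each part separately, calling it $g$.

A finite sum $g=\sum_lg_le_l$ equals $V\phi(\cdot)$ with $V=\sum_l\sigma_l^{-1/2}g_l\otimes v_l$. For positive invertible $O$, it also equals $(VO^{1/2})O^{-1/2}\phi(\cdot)$. Its squared norm for the feature map $O^{-1/2}\phi$ is therefore at most $\tr(VOV^*)$. For a function $F$ of $\Sigma$,
\begin{equation}\label{eq:cost}
\tr\{VF(\Sigma)V^*\}=\sum_l\|g_l\|^2F(\sigma_l)/\sigma_l.
\end{equation}
On $S_j$, a feature map of $K$ is $\sqrt{\eta/3}$ times the direct sum of $\phi$, the maps $L^{-1/2}[\zeta_s]$, and the maps $(2^{-j}\omega_i)^{1/2}[\xi_i]$. Different layers use orthogonal copies of the feature space.

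\emph{Entry 1.} Take $h=0$ in \eqref{eq:D}.

\emph{Entry 2.} Represent $g\one_{S_j}$ through $\phi$. Then \eqref{eq:cost} gives $D_j(g)^2\le3(\eta m)^{-1}\sum_l\|g_l\|^2/\sigma_l$.

\emph{Entry 3.} Suppose this part is nonempty. Its eigenvalues satisfy $\sigma_l>(L^3/m)^{1/\alpha}$. Take $s=\lceil\alpha L\rceil/L$ and $\tau=\tau_s$. Since $0\le s-\alpha\le1/L$ and $m^{1/L}\le e$, these eigenvalues satisfy
\begin{equation}\label{eq:grid}
\tau\le C\sigma_l,\qquad \sigma_l^{-s}\le C\sigma_l^{-\alpha}.
\end{equation}
Apply \eqref{eq:fs} with $t=\log m$. We have $m\tau^\alpha\ge L^3$, the trace is at most $1/\tau\le m^{1/\alpha}$, and $\tau\le C\sigma_1$. Thus $x\le C/L$. With probability at least $1-2/m$, therefore,
\[
\tfrac12(\Sigma+\tau)\preceq\hat\Sigma+\tau\preceq2(\Sigma+\tau).
\]
The power $1-s\in[0,1]$ is operator monotone. Also $\phi(z)=\sum_l\sigma_l^{1/2}e_l(z)v_l$ for almost every $z$. On the event above, summing over all eigenvalues,
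\[
\|\zeta_s(z)\|^2\le\frac2L\sum_l\sigma_l^se_l(z)^2\le\frac{2B}L\le1\qquad\rho\text{-a.e.}
\]
Hence $L^{-1/2}[\zeta_s]=O^{-1/2}\phi$ almost everywhere, where $O=L^2(\hat\Sigma+\tau)^{1-s}\preceq2L^2(\Sigma+\tau)^{1-s}$. By \eqref{eq:cost} and \eqref{eq:grid},
\[
D_j(g)^2\le\frac{CL^2}{\eta m}\sum_l\sigma_l^{-\alpha}\|g_l\|^2.
\]
Off the event take $h=0$. This adds at most $2\|g\|_\rho^2/m$ to the expectation, which is within the required bound.

\emph{Entry 4.} Let $i(l)=\lceil p\log_2(1/\sigma_l)\rceil$. Then
\begin{equation}\label{eq:level}
2^{-i(l)b}\le\sigma_l,\qquad 2^j/\omega_{i(l)}\le C\Theta_j(\sigma_l).
\end{equation}
If $\omega_{i(l)}\le2^j$, leave the coefficient $g_l$ out of $h$. Its cost is $\|g_l\|^2\le C\Theta_j(\sigma_l)\|g_l\|^2$.

Group the remaining coefficients by the value $i=i(l)$. For such an $i$ we have $\omega_i>2^j$, and in particular $2^i\le m$. On $S_j$,
\[
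\omega_i\min(1,\|\xi_i(z)\|^2)\le G(z,z)\le2^j<\omega_i,
\]
so $[\xi_i]=\xi_i$ there. The $i$-th feature map is thus $O_i^{-1/2}\phi$ on $S_j$, with $O_i=(2^jm/\omega_i)(\hat\Sigma+\hat\lambda_i)$. Represent group $i$ through this map. The squared norms of the coefficients add, because the maps form a direct sum. Since $\E O_i=(2^jm/\omega_i)(\Sigma+\E\hat\lambda_i)$, identity \eqref{eq:cost} gives
\[
\frac{\E\|h\|_K^2}m\le\frac3\eta\sum_l\|g_l\|^2\frac{2^j}{\omega_{i(l)}}\Big(1+\frac{\E\hat\lambda_{i(l)}}{\sigma_l}\Big).
\]
Lemma~\ref{lem:mass} and \eqref{eq:level} complete the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $F_j=\E D_j(\mu)^2$ and $U_j=\E D_j(u)^2$. Each fold is used once for the gradient pass and once for evaluation, and $\Psi(\mu)-\chi+u\epsilon=\psi^\pi$. Proposition~\ref{prop:rem} and Cauchy--Schwarz therefore give
\begin{equation}\label{eq:master}
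\E\|\hat\chi(\pi)-\chi-P_n\psi^\pi\|\le5\sum_j\sqrt{F_jU_j}+\frac C{\sqrt n}\big\{\E D(\mu)+\E D(u)+\sqrt\eta\big\}.
\end{equation}

\paragraph{Step 1: Bounds on one layer.}
Put $s_j(\beta)=\sup_{0\le\sigma\le1}\sigma^\beta\Theta_j(\sigma)$, with $0^0=1$. Taking $h=0$ in \eqref{eq:D} gives $D_j(g)^2\le\|g\|_\infty^2\rho(S_j)$. Hence Lemmas~\ref{lem:mass} and~\ref{lem:approx} imply
\begin{equation}\label{eq:FU}
F_j\le\frac C\eta\min\{2^{-j},s_j(c)\},\qquad U_j\le\frac C\eta\min\{2^{-j},r^2s_j(\gamma)\}.
\end{equation}
Let $\lambda_j=\min\{n^{-1/\alpha},(2^j/n)^b\}$. We claim that
\begin{align}
s_j(\beta)&\le Cn^{-\min(\beta,1)}&&\text{for }\beta\ge0,\label{eq:sa}\\
s_j(\beta)&\le CL^3\lambda_j^\beta&&\text{for }0\le\beta\le p,\label{eq:sb}\\
s_j(\beta)&\le C2^{j\theta}/n&&\text{for }\beta>p,\text{ with some }\theta=\theta(\beta,p)\in(0,1).\label{eq:sc}
\end{align}
The first two entries of $\Theta_j$ give \eqref{eq:sa}. For \eqref{eq:sb}, use entry 1 when $\sigma\le\lambda_j$. When $\sigma>\lambda_j$, use entry 3 if $\lambda_j=n^{-1/\alpha}$ and entry 4 otherwise, noting that $\beta\le p\le\alpha$ and $\log(e/\sigma)\le CL$. For \eqref{eq:sc}, choose $\theta\in(0,1)$ with $1-\theta+\theta p<\beta$. Then bound $\Theta_j$ by the geometric mean of entries 2 and 4, with weights $1-\theta$ and $\theta$. The remaining positive power of $\sigma$ absorbs the logarithm.

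By \eqref{eq:sa}, $\E D(\mu)\le C(L/\eta)^{1/2}n^{-\min(c,1)/2}$. The same bound holds for $u$, with $\gamma$ in place of $c$, when $\gamma>0$. When $\gamma=0$, use $D(u)\le\|u\|_\rho\le Br$. For small enough $\kappa$, it follows that $\E D(\mu)+\E D(u)\le C\bar r^\kappa/\eta$.

\paragraph{Step 2: The case $\max(c,\gamma)\le p$.}
Since $2^{-j}\le\lambda_j^{-p}/n$, \eqref{eq:FU} and \eqref{eq:sb} give $F_jU_j\le C\eta^{-2}L^6E_j$, where
\[
E_j=\min\{\lambda_j^{-p}/n,\ \lambda_j^c\}\cdot\min\{\lambda_j^{-p}/n,\ r^2\lambda_j^\gamma\}.
\]
If $\lambda_j\le\lambda_*$, then $E_j\le r^2\lambda_j^{c+\gamma}\le\Delta_n^2$. Otherwise $\lambda_*<\lambda_j\le n^{-1/\alpha}$, so one of the last two relations in \eqref{eq:three} is an equality. Then
\begin{align*}
n\lambda_*^{c+p}=1&\ \Longrightarrow\ E_j\le r^2\lambda_j^{\gamma-p}/n\le r^2\lambda_*^{\gamma-p}/n=\Delta_n^2,\\
nr^2\lambda_*^{\gamma+p}=1&\ \Longrightarrow\ E_j\le\lambda_j^{c-p}/n\le\lambda_*^{c-p}/n=\Delta_n^2.
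\end{align*}
Summing over the at most $CL$ layers gives $\sum_j\sqrt{F_jU_j}\le C\eta^{-1}L^4\Delta_n$.

\paragraph{Step 3: The case $\max(c,\gamma)>p$.}
If $c>p$, apply \eqref{eq:sc} to $F_j$ and \eqref{eq:sa} to $U_j$, and set $t=rn^{-\min(\gamma,1)/2}$. Otherwise $\gamma>p$; exchange the two roles and set $t=n^{-\min(c,1)/2}$. In both cases $t\le1$, and \eqref{eq:FU} gives
\[
\sum_j\sqrt{F_jU_j}\le\frac C{\eta\sqrt n}\sum_{j\ge0}2^{j\theta/2}\min(2^{-j/2},t)\le\frac{Ct^{1-\theta}}{\eta\sqrt n}\le\frac{C\bar r^\kappa}{\eta\sqrt n},
\]
after decreasing $\kappa$ if necessary.

Substituting these bounds into \eqref{eq:master} proves \eqref{eq:linear}. Since $\psi^\pi$ is bounded and centered, $\E\|P_n\psi^\pi\|\le Cn^{-1/2}$. Taking $\eta=1$ proves \eqref{eq:upper}.\qed

\section{Details and Analysis of the Lower Bound}\label{app:lower}

Take the discrete spaces $\mathcal A=\{0,1\}$, $\mathcal X=\mathbb N_0\times\mathbb Z$ and $\mathcal Y=\{-1,1\}$. Set $k(z,z')=2^{-i}\one\{z=z'\}$ when the context of $z$ is $(i,j)$. Set $k_{\mathcal Y}(y,y')=yy'$, which is characteristic on $\mathcal Y$ and identifies $\HY$ with $\mathbb R$. Let $\pi(1\mid x)=1$ and $\hat w(a,x)=2a$. Potential outcomes are always drawn independently of $A$ given $X$.

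Each atom $z$ of $\rho$ contributes the eigenvalue $k(z,z)\rho(z)$, with eigenfunction $\one_{\{z\}}/\sqrt{\rho(z)}$. Consequently,
\begin{equation}\label{eq:diag}
\sum_l\sigma_l^\alpha e_l(z)^2=k(z,z)^\alpha\rho(z)^{\alpha-1},\qquad
\|g\|_{[\beta]}^2=\sum_{z:\,\rho(z)>0}\frac{\rho(z)g(z)^2}{\{k(z,z)\rho(z)\}^\beta}.
\end{equation}

We use the usual reduction to testing. Suppose that each of two priors $\Pi_\pm$ gives probability at least $7/8$ to laws in $\mathcal P$ with $\pm\chi\ge\Gamma>0$. Suppose also that the two mixture laws of the sample are within total variation distance $1/4$. The two error probabilities of the test $\one\{\tilde\chi>0\}$ then sum to at least $3/4$. By Markov's inequality, each is at most $1/8+\sup_{\mathcal P}\E|\tilde\chi-\chi|/\Gamma$. The minimax risk is therefore at least $\Gamma/4$.

\paragraph{Step 1: The parametric term.}
Put all mass on the context $(\lceil b\rceil,0)$, with propensity $1/2$. Let the outcome mean be $0$ under action $0$ and $\pm\Gamma$ under action $1$, where $\Gamma=1/(4\sqrt n)$. Then $u=0$, and both laws lie in $\mathcal P$ for large $n$, by \eqref{eq:diag}. The Kullback--Leibler divergence between the samples is at most $2n\Gamma^2=1/8$. Pinsker's inequality and the reduction give the lower bound $1/(16\sqrt n)$.

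If $c+\gamma\ge\alpha$, then $\Delta_n\le n^{-1/2}$ and we are done. From now on assume $c+\gamma<\alpha$.

\paragraph{Step 2: Choice of scales.}
Let $d=\lceil\log n\rceil$ and $W=\lambda_*^{-p}/n$. By \eqref{eq:rate}, $n^{p-1}\le W\le1$. Set
\begin{gather*}
M=\frac d{100n},\qquad q_0=\frac M{d^2},\qquad N=\Big\lfloor\frac{nW}d\Big\rfloor,\qquad\lambda=\lambda_*(200d)^{-1/\alpha},\\
\varepsilon^2=\frac{\lambda^c}W,\qquad\delta^2=\frac{r^2\lambda^\gamma}{4W}.
\end{gather*}
Inequalities \eqref{eq:three} give $\lambda^\alpha\le q_0/2$, $\varepsilon\le1$ and $\delta\le1/2$. For large $n$, uniformly in $r$,
\begin{equation}\label{eq:N}
N\ge\frac{n^p}{2d},\qquad 4NM\le\frac1{25},\qquad\frac W{200d^2}\le Nq_0\le\frac W{100d^2}.
\end{equation}
Since $\lambda\le\lambda^\alpha\le q_0/2$, there is an integer $i\ge0$ with $\lambda\le2^{-i}q_0<2\lambda$. Fix also $i'$ with $2^{-i'}\le\lambda$.

\paragraph{Step 3: Moment matching.}
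Let $\vartheta_0<\dots<\vartheta_d$ be the extremal points of the degree-$d$ Chebyshev polynomial rescaled to $[q_0,M]$. Let $\Lambda_l$ be their Lagrange weights at zero, so that $\sum_l\Lambda_lf(\vartheta_l)=f(0)$ for polynomials $f$ of degree at most $d$. The weights alternate in sign, and so do the values $\pm1$ of the Chebyshev polynomial at the nodes. Evaluating that polynomial at zero gives, for $d\ge2$,
\[
\Lambda:=\sum_l|\Lambda_l|=\cosh\Big(d\log\frac{d+1}{d-1}\Big)\le5.
\]
Let $(q,s)$ equal $(\vartheta_l,\operatorname{sign}\Lambda_l)$ with probability $|\Lambda_l|q_0/(\Lambda\vartheta_l)$, and $(0,1)$ with the remaining probability. Then
\begin{equation}\label{eq:mom}
\E q=q_0,\qquad\E q^2\le d^2q_0^2,\qquad\E[sq]\ge q_0/5,\qquad\E[sq^h]=0\quad(2\le h\le d+1).
\end{equation}

\paragraph{Step 4: The two priors.}
For $j=1,\dots,N$, draw independent copies $(q_j,s_j)$ of $(q,s)$ and independent uniform signs $t_j$. Under $\Pi_\pm$, put $t_j'=\pm s_jt_j$. Block $j$ consists of the two contexts $x=(i,vj)$, $v\in\{-1,1\}$, with
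\[
\rho(1,x)=q_j,\qquad\rho(0,x)=q_j(1+\delta vt_j),\qquad\mu(1,x)=\varepsilon vt_j',\qquad\mu(0,x)=0.
\]
The block has mass $4q_j$. The remaining mass, at least $24/25$, goes to the \emph{spare} context $(i',0)$, which has propensity $1/2$ and outcome mean zero.

On a block of positive mass, $w(1,x)=2+\delta vt_j$ and $u(1,x)=\delta vt_j$. At all other atoms $u=0$. All propensities lie in $[2/5,2/3]$, so Assumption~\ref{as:id} holds. Summing over $v$ gives
\[
\chi=\sum_{j,v}q_j(2+\delta vt_j)\,\varepsilon vt_j'=\pm2\varepsilon\delta\sum_jq_js_j.
\]
Let $\Omega$ be the event that $\sum_jq_j\le2Nq_0$ and $\sum_jq_js_j\ge Nq_0/10$. By \eqref{eq:mom} and Chebyshev's inequality, its probability is at least $1-101d^2/N\ge7/8$. On $\Omega$, \eqref{eq:N} and $c+\gamma<\alpha$ give
\begin{equation}\label{eq:sep}
\pm\chi\ge\frac{\varepsilon\delta Nq_0}5\ge\frac{r\lambda^{(c+\gamma)/2}}{2000d^2}\ge\frac{\Delta_n}{2000\sqrt{200}\,d^{5/2}}.
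\end{equation}

\paragraph{Step 5: On $\Omega$, the law belongs to $\mathcal P$.}
We check the four parts of Assumption~\ref{as:src}.

For i), the operator $\Sigma$ has rank at most $4N+2\le6N$. Its trace is at most $2^{-i}\cdot8Nq_0+\lambda\le17N\lambda$. Since $N\le\lambda_*^{-p}/d$, every positive eigenvalue satisfies, for $d\ge18$,
\[
l^b\sigma_l\le l^{b-1}\tr\Sigma\le3(6N)^b\lambda_*\le3(6/d)^b\le1.
\]

For ii), every atom in a block has mass at least $q_0/2$. The first expression in \eqref{eq:diag} is thus at most $(2^{-i}q_0/2)^\alpha\cdot2/q_0\le2\lambda^\alpha/q_0\le1$. The two spare atoms have mass at least $1/4$, so there it is at most $4\lambda^\alpha\le1$.

For iii) and iv), both $\mu$ and $u$ are supported on the block atoms with action $1$. These have eigenvalues at least $2^{-i}q_0\ge\lambda$ and total mass at most $4Nq_0$. By \eqref{eq:diag} and \eqref{eq:N},
\[
\|\mu\|_{[c]}^2\le4Nq_0\varepsilon^2\lambda^{-c}\le1,\qquad\|u\|_{[\gamma]}^2\le4Nq_0\delta^2\lambda^{-\gamma}\le r^2.
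\]

\paragraph{Step 6: The mixtures are close.}
Generate each observation as follows. Draw a label, equal to each $j\in\{1,\dots,N\}$ with probability $4M$ and to $0$ otherwise. Given label $j\ge1$, draw from block $j$ with probability $q_j/M$, and from the spare context otherwise. Given label $0$, draw from the spare context. This produces the required law. Revealing the labels can only increase the total variation distance.

The labels have the same law under both priors. Given the labels, the groups of observations with different labels are independent under each mixture. Consider a group with label $j\ge1$ and size $n_j$, and drop the index from its parameters. A given sequence of values, of which $h$ lie in the block, has probability
\[
\text{constant}\times(1-q/M)^{n_j-h}(q/M)^h\prod_{a=0}(1+\delta vt)\prod_{a=1}(1+\varepsilon vyt').
\]
The products run over the observations in the block with the indicated action, and the constant does not depend on $(q,t,t')$.

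Write the two products as $f_0+f_1t$ and $g_0+g_1t'$. The average of their product over $t$ is $f_0g_0\pm sf_1g_1$ under $\Pi_\pm$. Now $f_1g_1=0$ unless both products are nonempty, which requires $h\ge2$. The difference between the two mixture probabilities is therefore a linear combination of $\E[sq^2],\dots,\E[sq^{n_j}]$. By \eqref{eq:mom}, it vanishes when $n_j\le d+1$.

The total variation distance is thus at most
\[
\Pr\Big(\max_{j\ge1}n_j\ge d\Big)\le N\Big(\frac{4enM}d\Big)^d=N\Big(\frac e{25}\Big)^d\le ne^{-2d}\le\frac1n.
\]
The reduction to testing and \eqref{eq:sep} give the lower bound $C^{-1}\Delta_n\log^{-5/2}n$. Together with Step 1, this proves Theorem~\ref{thm:lower}.\qed

\section{Details and Analysis of Testing and Sampling}\label{app:app}

\begin{proof}[Proof of Proposition~\ref{prop:test}]
Let $n'$ be the group size, and let $V\ne0$ be the covariance operator of $\psi^\pi-\psi^{\pi'}$. Under $H_0$, Corollary~\ref{cor:eff} shows that the $\sqrt{n'}\hat d_q$ converge jointly to independent centered Gaussian elements $\mathbb H_q$ with covariance $V$. Given $\mathbb H_0$, the numbers $\langle\mathbb H_0,\mathbb H_q\rangle$, $q\ge1$, are independent centered normal variables. Their common variance $\langle\mathbb H_0,V\mathbb H_0\rangle$ is almost surely positive, so their $t$-statistic has Student's law. The first claim follows by scale invariance and the continuous mapping theorem.

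Under the alternative, each $\langle\hat d_0,\hat d_q\rangle$ tends in probability to $\|\chi(\pi)-\chi(\pi')\|^2$. This is positive because $k_{\mathcal Y}$ is characteristic. The sample standard deviation tends to zero, so $T_n\to+\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:herd}]
We use the averaging argument of greedy approximation \cite{jones}. Let $\delta=\|\hat\chi(\pi)-\chi\|$ and $E_t=\sum_{s\le t}\{\phi_{\mathcal Y}(\tilde y_s)-\hat\chi(\pi)\}$. Expanding the square shows that $\tilde y_t$ minimizes $\|E_{t-1}+\phi_{\mathcal Y}(y)-\hat\chi(\pi)\|^2$. The minimum is at most the average over $y\sim\nu(\pi)$, so
\[
\|E_t\|^2\le\|E_{t-1}+\chi-\hat\chi(\pi)\|^2+1\le(\|E_{t-1}\|+\delta)^2+1.
\]
Induction gives $\|E_t\|\le t\delta+\sqrt t$. Hence $\mathrm{MMD}(\tilde P_M,\nu(\pi))\le\|E_M\|/M+\delta\le2\delta+M^{-1/2}$. The rate follows from \eqref{eq:upper}.
\end{proof}

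\end{document}
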